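# Lagrange multipliers for multiobjective programs: a steepness condition in place of transitivity and normal compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective programs in Banach spaces with strongly compactly Lipschitzian data, calm constraints and a general preference. Bellaassali and Jourani obtained nonzero Karush-Kuhn-Tucker multipliers when the preference is locally nonsatiated, almost transitive and has normally compact level sets. We replace these assumptions by a single weaker one, the existence of a steep sequence of Lipschitz functions, and we sharpen the conclusion. For a locally Lipschitz utility, it follows that every direction with negative lower Dini derivative yields a nonzero multiplier among the subgradients of the utility, even when zero is a subgradient. For an arbitrary preference, it suffices that the preferred set contain balls approaching the optimal value along a ray, with radii proportional to their distance from it. When the outcome space is finite dimensional and the preferred set is open, steep sequences characterize the closed cones in which a nonzero multiplier can always be found.

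**Key words.** Multiobjective optimization, nontransitive preference, Lagrange multipliers, approximate subdifferential, calmness, viscosity solution.

## 1 Introduction

The subject of this paper is the existence of nonzero Lagrange multipliers for the problem

$$(P)\qquad \min f(x)\quad\text{subject to}\quad x\in C,\ \ g(x)\in D.$$

Here $X,Y,Z$ are Banach spaces, $f:X\to Z$, $g:X\to Y$, and the sets $C\subset X$ and $D\subset Y$ are closed. Minimization refers to an irreflexive relation $\prec$ on $Z$, with level sets $\mathcal L(z)=\{z':z'\prec z\}$. A feasible point $\bar x$ with value $\bar z=f(\bar x)$ is a *local solution* if no feasible $x$ near $\bar x$ satisfies $f(x)\in\mathcal L(\bar z)$.

General preferences come from economics, and Zhu [24] brought them into nonsmooth optimal control. Bellaassali and Jourani [4] call $\prec$ *regular* at $\bar z$ if, for all $z,z'$ near $\bar z$,

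- $(D_1)$ $z\in\operatorname{cl}\mathcal L(z)$;
- $(D_2)$ $z\prec\bar z$ and $z'\in\operatorname{cl}\mathcal L(z)$ imply $z'\prec\bar z$;
- $(D_3)$ the normal cone $N(\operatorname{cl}\mathcal L(z),z')$ lies in a fixed weak-star locally compact cone.

Their main result [4, Theorem 3.2] assumes a regular preference, strongly compactly Lipschitzian $f$ and $g$, and calm constraints. At a solution it provides $y^*\in N(D,g(\bar x))$ and a nonzero

$$z^*\in\tilde N:=w^*\text{-}\limsup_{z,z'\to\bar z}N(\operatorname{cl}\mathcal L(z),z')$$

such that

$$0\in\partial(z^*\circ f)(\bar x)+\partial(y^*\circ g)(\bar x)+N(C,\bar x).\tag{1}$$

Related rules in Asplund spaces are in [21] and [20, Section 5.3]. Bao and Mordukhovich [1] replaced transitivity by asymptotic closedness of the level set. In infinite dimensions, the exact forms of these rules use normal compactness of the level sets or of the problem data. Cuong, Kruger and Thao [7, 8] separate the attainable outcomes from an arbitrary family of closed sets; see [9] for a sequential model and Zheng and Ng [23] for ordering cones. The rules of [7, 8, 9] need no compactness, but they are approximate, and their multipliers may tend weak-star to zero. Other approaches use scalarization [2, 12], or properness in a vector lattice [11, 19].

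We keep the assumptions of [4] on $f$, $g$ and the constraints, and prove the following.

1. A nonzero multiplier exists whenever the preference admits a *steep sequence* (Theorem 3.1). This condition involves only the set $\mathcal L(\bar z)$, and it asks for compactness only of the subgradients of auxiliary functions that we are free to choose. The conclusion uses the subdifferential of a single Lagrangian and bounds $y^*$. It contains [4, Theorem 3.2] (Corollary 3.1).
2. For a locally Lipschitz utility $u$, each $v$ with $d^-u(\bar z;v)<0$ yields a multiplier
$$z^*\in\partial u(\bar z)\quad\text{with}\quad\langle z^*,v\rangle\le d^-u(\bar z;v)$$
(Theorem 3.2). In [4], zero has to stay away from $\partial u$ near $\bar z$. Here $0\in\partial u(\bar z)$ is allowed.
3. For an arbitrary preference, a nonzero multiplier exists if $\limsup_{t\downarrow0}t^{-1}d(\bar z+tv,Z\setminus\mathcal L(\bar z))>0$ for one $v$ (Corollary 3.2). None of $(D_1)$–$(D_3)$ is assumed.
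4. If $\dim Z<\infty$ and $\mathcal L(\bar z)$ is open, Theorem 3.1 produces every closed cone for which the multiplier rule is valid (Theorem 4.1). We do not claim this converse in infinite dimensions or for level sets that are not open.

To our knowledge these results are new. Several of the tools have earlier sources. Kruger and Mehlitz [18] used families of nonnegative functions to define extremality of sets. Doubling of variables is standard in subdifferential calculus and in viscosity theory [6]. Normalizing a multiplier along a direction is an idea from mean value inequalities [5]. The converse is in the spirit of the Krasovskii–Subbotin alternative [17].

Section 2 collects the tools. Section 3 contains the main theorem and its applications, and Section 4 the converse. Sections 5 and 6 treat Fritz John multipliers and differentiable data.

## 2 Approximate subdifferentials and preliminaries

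We write $B(x,r)$ for closed balls, $B_X$ for the closed unit ball, and $\mathcal F(X)$ for the family of finite dimensional subspaces of $X$. Products carry the sum norm. For a nonempty finite set $H$, put $\sigma_H(\xi)=\max_{h\in H}\langle\xi,h\rangle$. The lower Dini derivative is

$$d^-\varphi(x;e)=\liminf_{t\downarrow0,\ e'\to e}t^{-1}\big(\varphi(x+te')-\varphi(x)\big).$$

For $\varphi$ Lipschitz near $x_0$, Ioffe's definition of the approximate subdifferential reads as follows: $x^*\in\partial\varphi(x_0)$ if and only if, for every $E\in\mathcal F(X)$ and $\varepsilon>0$, some $x\in B(x_0,\varepsilon)$ satisfies

$$d^-\varphi(x;e)\ge\langle x^*,e\rangle-\varepsilon\|e\|\qquad\forall e\in E.\tag{2}$$

We use the following facts about locally Lipschitz functions [13]. Subgradients are bounded by the Lipschitz constant, and zero is a subgradient at a local minimizer. The subdifferential is the usual one for convex functions, and $\partial(\varphi_1+\varphi_2)\subset\partial\varphi_1+\partial\varphi_2$. The graph of $\partial\varphi$ is closed in the norm $\times$ weak-star topology.

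The normal cone to a closed set $A$ at $a\in A$ is $N(A,a)=\bigcup_{\lambda>0}\lambda\,\partial d(a,A)$. For a lower semicontinuous $u$, the sets $\partial u(z)$ and $\partial^\infty u(z)$ consist of the $\xi$ for which $(\xi,-1)$, respectively $(\xi,0)$, belongs to $N(\operatorname{epi}u,(z,u(z)))$. If $u$ is Lipschitz near $a$, this agrees with (2), and

$$(\xi,-\alpha)\in N(\operatorname{epi}u,(a,s))\ \Longrightarrow\ \alpha\ge0,\ \ \xi\in\alpha\,\partial u(a).\tag{3}$$

A weak-star locally compact cone meets some weak-star neighborhood of zero in a bounded set. By homogeneity, there is then a finite set $H$ such that

$$\|\xi\|\le\sigma_H(\xi)\tag{4}$$

on the cone. A closed set $A\subset X$ is *compactly epi-Lipschitzian* (CEL) at $a_0$ if $A\cap B(a_0,\gamma)+t\gamma B_X\subset A-tK$ for some $\gamma>0$, some compact $K$ and all $t\in(0,\gamma)$. In that case (4) holds, with one finite $H$, for all $\xi\in N(A,a)$ and all $a\in A$ near $a_0$ [16].

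Ekeland's principle [10] is used in the following form. Let $\varphi$ be lower semicontinuous and bounded below on a complete metric space, let $\varphi(x^0)$ be finite, and let $\delta>0$ (the *slope*). Then some $x^1$ satisfies $\varphi(x^1)+\delta d(x^1,x^0)\le\varphi(x^0)$ and minimizes $\varphi+\delta d(\cdot,x^1)$.

**Definition 2.1** (see [4, 15]). A mapping $f:X\to Z$ is *strongly compactly Lipschitzian* (s.c.L.) at $\bar x$ if, for some $\alpha>0$,

$$t^{-1}\big(f(x+th)-f(x)\big)\in R(h)+\|h\|\chi(x,th)B_Z$$

whenever $x\in B(\bar x,\alpha)$, $\|h\|\le\alpha$ and $0<t<\alpha$. Here $R$ is upper semicontinuous with norm compact values, $R(0)=\{0\}$, and $0\le\chi(x,h)\to0$ as $(x,h)\to(\bar x,0)$.

Such a mapping is Lipschitz near $\bar x$.

**Theorem 2.1** [15]. *If $\Phi$ is s.c.L. at $\bar x$ and $\varphi$ is Lipschitz near $\Phi(\bar x)$, then*

$$\partial(\varphi\circ\Phi)(\bar x)\subset\bigcup_{w^*\in\partial\varphi(\Phi(\bar x))}\partial(w^*\circ\Phi)(\bar x).$$

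We shall apply this chain rule only at $\bar x$. At nearby points we use the next lemma.

**Lemma 2.1.** *Let $f$ be s.c.L. at $\bar x$, let $E\in\mathcal F(X)$ and let $\varepsilon>0$. There are $F\in\mathcal F(Z)$ and $\rho>0$ such that*

$$d\big(f(x+e)-f(x),F\big)\le\varepsilon\|e\|\qquad\forall x\in B(\bar x,\rho),\ e\in E\cap\rho B_X.$$

**Proof.** The image under $R$ of the sphere of radius $\alpha$ in $E$ is compact. It therefore lies within $\varepsilon\alpha/2$ of some $F\in\mathcal F(Z)$. Write a small $e\ne0$ as $th$ with $\|h\|=\alpha$. The distance in question is then at most $(\varepsilon/2+\chi(x,e))\|e\|$. ♢

**Lemma 2.2.** *Let $\Omega$ be a nonempty closed subset of a Banach space $W$. Let $\pi:Z\times W\to\mathbb R_+$ be convex and $\beta$-Lipschitz, and put $V(z)=\inf_{w\in\Omega}\pi(z,w)$. For each $z^*\in\partial V(z)$ there are nets $z_i\to z$, $w_i\in\Omega$ and $(\xi_i,\omega_i)\in\partial\pi(z_i,w_i)$ such that*

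$$\pi(z_i,w_i)\to V(z),\qquad\xi_i\xrightarrow{w^*}z^*,\qquad d\big(-\omega_i,(\beta+1)\partial d(w_i,\Omega)\big)\to0.$$

**Proof.** The function $V$ is $\beta$-Lipschitz. Fix $F\in\mathcal F(Z)$ and $\varepsilon\in(0,1)$. By (2) and compactness of the unit sphere of $F$, there are $z'\in B(z,\varepsilon)$ and $\tau\in(0,\varepsilon)$ such that

$$J(h,w):=\pi(z'+h,w)-\langle z^*,h\rangle+2\varepsilon\|h\|\ge V(z')\quad\text{on }\tau B_F\times\Omega.$$

Choose $w'\in\Omega$ with $J(0,w')<V(z')+\varepsilon\tau$, and apply Ekeland's principle from $(0,w')$ with slope $\varepsilon$. The resulting point $(h,w)$ satisfies $\|h\|<\tau$ and

$$|\pi(z'+h,w)-V(z)|\le(2\beta+1)\varepsilon.$$

The perturbed function is $(\beta+1)$-Lipschitz in its second variable. After adding $(\beta+1)d(\cdot,\Omega)$, it has a local minimum on $F\times W$ at $(h,w)$. The sum rule gives $(\xi,\omega)\in\partial\pi(z'+h,w)$ with

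$$\|(\xi-z^*)|_F\|\le3\varepsilon,\qquad d\big(-\omega,(\beta+1)\partial d(w,\Omega)\big)\le\varepsilon.$$

Index these objects by $(F,\varepsilon)$. ♢

For $v\in Z$ and $\beta,\lambda>0$, we shall use the sublinear function

$$p(y)=\max\{\langle\xi,y\rangle:\ \|\xi\|\le\beta,\ \langle\xi,v\rangle\ge-\lambda\}.\tag{5}$$

It satisfies $p(-v)\le\lambda$ and $m\|y\|\le p(y)\le\beta\|y\|$, where $m=\min\{\beta,\lambda/(1+\|v\|)\}$. Moreover, if $y\ne0$ and $\xi\in\partial p(y)$, then

$$\langle\xi,v\rangle=-\lambda\qquad\text{or}\qquad\big[\,\|\xi\|=\beta\ \text{ and }\ p(y)=\beta\|y\|\,\big].\tag{6}$$

Indeed, $\xi$ attains the maximum in (5). If the second constraint is inactive, then $\xi$ maximizes $\langle\cdot,y\rangle$ on $\beta B_{Z^*}$ locally, hence globally.

## 3 Karush-Kuhn-Tucker Lagrange multipliers

Put $\Gamma=C\cap g^{-1}(D)$. Throughout this section we assume:

**(A)** *The point $\bar x$ is a local solution of $(P)$, the mappings $f$ and $g$ are s.c.L. at $\bar x$, and $y\mapsto\{x\in C:g(x)+y\in D\}$ is calm at $(0,\bar x)$.*

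Since $g$ is Lipschitz near $\bar x$, calmness amounts to the existence of $\kappa>0$ such that

$$d(x,\Gamma)\le\kappa\,[d(g(x),D)+d(x,C)]\quad\text{for }x\text{ near }\bar x.\tag{7}$$

Let $\ell>0$ be a Lipschitz constant of $f$ near $\bar x$. Put $\bar z=f(\bar x)$ and $S=Z\setminus\mathcal L(\bar z)$, so that $\bar z\in S$.

We call $z^*$ a *multiplier* if there are $y^*\in N(D,g(\bar x))$ and $\mu>0$ such that

$$0\in\partial\big(z^*\circ f+y^*\circ g+\mu\,d(\cdot,C)\big)(\bar x).\tag{8}$$

A positive multiple of a multiplier is a multiplier. By the sum rule, (8) implies (1).

**Definition 3.1.** Let $V_k:Z\to\mathbb R_+$ be Lipschitz functions and $O_k\subset Z$ open sets. The sequence $(V_k,O_k)$ is *steep* for $\prec$ at $\bar z$ if there are $r>0$ and a finite set $H\subset Z$ such that

- $(S_1)$ $V_k(\bar z)\to0$;
- $(S_2)$ $O_k$ contains every $z\in S\cap B(\bar z,r)$ with $V_k(z)\le V_k(\bar z)$;
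- $(S_3)$ $\sigma_H(z^*)\ge\max\{1,\|z^*\|\}$ for all $z\in O_k$ and $z^*\in\partial V_k(z)$.

Its *limit set* $\Lambda$ consists of the weak-star limits of nets $z_i^*/\|z_i^*\|$, where $z_i^*\in\partial V_{k_i}(z_i)$, $z_i\in O_{k_i}$, $z_i\to\bar z$ and $k_i\to\infty$.

The Lipschitz constants of the $V_k$ need not be bounded. By $(S_3)$, every $z^*\in\Lambda$ satisfies $\|z^*\|\le1\le\sigma_H(z^*)$. In particular, $0\notin\Lambda$.

**Theorem 3.1.** *Assume (A), and let $(V_k,O_k)$ be steep for $\prec$ at $\bar z$, with limit set $\Lambda$. Then there are $z^*\in\Lambda$, necessarily nonzero, and $y^*\in\kappa\ell\,\partial d(g(\bar x),D)$ such that*

$$0\in\partial\big(z^*\circ f+y^*\circ g+\kappa\ell\,d(\cdot,C)\big)(\bar x).$$

**Proof.** By $(S_3)$, the subgradients of $V_k$ on $O_k$ have norm at least some $c>0$ independent of $k$. Put

$$\psi=\kappa\ell\,[d(g(\cdot),D)+d(\cdot,C)].$$

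*Step 1: an approximate minimizer.* Fix $E\in\mathcal F(X)$ and $\varepsilon\in(0,1)$, and take $F$ and $\rho\le\varepsilon$ from Lemma 2.1. Decrease $\rho$ so that, on $B(\bar x,\rho)$, the mapping $f$ is $\ell$-Lipschitz, $g$ is Lipschitz, (7) holds, and $\|f(x)-\bar z\|\le\min\{r,\varepsilon/2\}$. We may also assume that $f$ maps the closed set $\Gamma_\rho=\Gamma\cap B(\bar x,\rho)$ into $S$.

Choose $k\ge1/\varepsilon$ with $V_k(\bar z)<c\varepsilon\rho/2$. Write $V=V_k$, and let $\beta$ be a Lipschitz constant of $V$. Ekeland's principle, applied from $\bar x$ with slope $c\varepsilon$, gives $x_0\in\Gamma_\rho$ and $z_0=f(x_0)$ such that $\|x_0-\bar x\|<\rho/2$, $V(z_0)\le V(\bar z)$ and

$$V(f(x))+c\varepsilon\|x-x_0\|\ge V(z_0)\qquad\forall x\in\Gamma_\rho.\tag{9}$$

By $(S_2)$, $z_0\in O_k$.

*Step 2: decoupling.* Give $F$ an inner product $(\cdot|\cdot)$ whose norm satisfies $|h|\ge\|h\|$. For $n\in\mathbb N$, define on $\Gamma_\rho\times F\times Z$

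$$J(x,h,w)=V(w)+\tfrac n2\|f(x)+h-w\|^2+\tfrac n2|h|^2+2c\varepsilon\|x-x_0\|.$$

Apply Ekeland's principle from $(x_0,0,z_0)$ with slope $c\varepsilon$. Call the resulting point $(x,h,w)$, and put $a=\|f(x)+h-w\|$ and $b=|h|$. By (9),

$$V(z_0)\ge J(x,h,w)\ge V(z_0)+c\varepsilon\|x-x_0\|+\tfrac n4(a+b)^2-\beta(a+b).$$

Hence $a+b\le4\beta/n$ and $c\varepsilon\|x-x_0\|\le\beta^2/n$. We can therefore fix $n$ so large that

$$\|x-\bar x\|<\rho,\qquad w\in O_k,\qquad\|w-\bar z\|<\varepsilon.$$

Keep $x$ fixed and apply the sum rule in the variables $(h,w)$. It gives $w^*\in\partial V(w)$ and a subgradient $\xi$ of $\frac n2\|\cdot\|^2$ at $f(x)+h-w$ such that

$$\|w^*-\xi\|\le c\varepsilon,\qquad|\langle\xi,h'\rangle+n(h|h')|\le c\varepsilon\|h'\|\quad\forall h'\in F.$$

Put $\nu=\|w^*\|\ge c$ and $q=w^*/\nu$. Since $\|\xi\|=na$, we obtain

$$na\le\nu(1+\varepsilon),\qquad-n(h|h')\le\nu\big(\langle q,h'\rangle+2\varepsilon\|h'\|\big)\quad\forall h'\in F.\tag{10}$$

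*Step 3: variations of $x$.* Let $e\in E$ with $\|e\|=1$. For small $t>0$, put

$$\Delta_t=f(x+te)-f(x),\qquad d_t=d(x+te,\Gamma)\le t.$$

Choose $h_t\in F$ with $\|\Delta_t-h_t\|\le\varepsilon t$, and $x_t\in\Gamma$ with $\|x_t-x-te\|\le d_t+t^2$. Then $x_t\in\Gamma_\rho$, $\|x_t-x\|\le3t$, $\|h_t\|\le(\ell+1)t$ and

$$\gamma_t:=\|f(x_t)-f(x)-h_t\|\le\ell d_t+\varepsilon t+\ell t^2.$$

Testing the minimality property of $(x,h,w)$ at $(x_t,h-h_t,w)$ gives

$$0\le na\gamma_t-n(h|h_t)+3c\varepsilon\|x_t-x\|+c\varepsilon\|h_t\|+O(t^2).$$

Divide by $\nu$ and use (10):

$$\begin{aligned}0&\le(1+\varepsilon)\gamma_t+\langle q,h_t\rangle+3\varepsilon\|h_t\|+9\varepsilon t+O(t^2)\\&\le\langle q,\Delta_t\rangle+\ell d_t+(4\ell+15)\varepsilon t+O(t^2).\end{aligned}$$

By (7), $\ell d_t\le\psi(x+te)$, while $\psi(x)=0$. Therefore

$$d^-(q\circ f+\psi)(x;e)\ge-(4\ell+15)\varepsilon\|e\|\qquad\forall e\in E.\tag{11}$$

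This estimate does not involve the Lipschitz constant of $V$.

*Step 4: passage to the limit.* Index $x,w,k,q$ by $i=(E,\varepsilon)$. Then $x_i\to\bar x$, $w_i\to\bar z$ and $k_i\to\infty$. A subnet of $(q_i)$ converges weak-star to some $z^*$, which belongs to $\Lambda$.

Fix $E_0\in\mathcal F(X)$ and $\varepsilon_0>0$, and take $F_0$ from Lemma 2.1. For $x$ near $\bar x$ and small $e\in E_0$,

$$|\langle q_i-z^*,f(x+e)-f(x)\rangle|\le\big[(\ell+\varepsilon_0)\|(q_i-z^*)|_{F_0}\|+2\varepsilon_0\big]\|e\|.$$

Since $\|(q_i-z^*)|_{F_0}\|\to0$, it follows from (11) that eventually

$$d^-(z^*\circ f+\psi)(x_i;e)\ge-3\varepsilon_0\|e\|\qquad\forall e\in E_0.$$

By (2), $0\in\partial(z^*\circ f+\psi)(\bar x)$.

Finally, $\Phi=(z^*\circ f+\kappa\ell\,d(\cdot,C),\,g)$ is s.c.L. at $\bar x$, because $g$ is and the first component is real valued and Lipschitz. Apply Theorem 2.1 to $\Phi$ and $\varphi(s,y)=s+\kappa\ell\,d(y,D)$. ♢

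We now construct steep sequences. In the first construction $\mathcal L(\bar z)$ may have empty interior.

**Example 3.1** (Discs of finite codimension). Let $Z=F\oplus Z_0$, with $F$ finite dimensional and $Z_0$ closed. Suppose that, for some $\eta>0$ and some $h_k\to0$ in $F$,

$$\bar z+h_k+\eta\|h_k\|B_{Z_0}\subset\mathcal L(\bar z).$$

For $z=\bar z+h+y$ with $h\in F$ and $y\in Z_0$, put $V_k(z)=\|h-h_k\|+\|y\|/\eta$, and let $O_k=\{z:h\ne h_k\}$. Then $(S_1)$ and $(S_2)$ hold. On $O_k$ the subgradients of $V_k$ are uniformly bounded and have norm one on $F$, which gives $(S_3)$. Thus (A) implies that a nonzero multiplier exists.

The next construction requires normal compactness only in a thin layer next to $S$, and this layer may be empty.

**Proposition 3.1.** *Let $v\in Z$ and $0<t_k\to0$, and let $A_k\subset\mathcal L(\bar z)$ be closed sets with $d(\bar z+t_kv,A_k)<t_k$. Suppose there are $r>0$ and a finite set $H_0$ such that*

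$$\|\xi\|\le\sigma_{H_0}(\xi)\quad\text{whenever }a\in A_k,\ \|a-\bar z\|<r,\ d(a,S)<2t_k,\ \xi\in N(A_k,a).\tag{12}$$

*Then there is a steep sequence with $\Lambda\subset w^*\text{-}\limsup_{k\to\infty,\ a\to\bar z}N(A_k,a)$.*

**Proof.** Take $p$ from (5) with $\beta=\lambda=1$. Discarding finitely many $k$, assume that $2t_k/m<r/2$. Put

$$V_k(z)=\inf_{a\in A_k}p(z-a),\qquad O_k=\{z\notin A_k:\ \|z-\bar z\|<r/2,\ V_k(z)+d(z,S)<2t_k\}.$$

We have $V_k(\bar z)<t_kp(-v)+t_k\le2t_k$. This gives $(S_1)$, and $(S_2)$ with radius $r/4$.

Let $z\in O_k$ and $z^*\in\partial V_k(z)$. Lemma 2.2 provides $z_i\to z$, $a_i\in A_k$ and $\xi_i\in\partial p(z_i-a_i)$ such that

$$p(z_i-a_i)\to V_k(z),\qquad\xi_i\xrightarrow{w^*}z^*,\qquad d(\xi_i,N(A_k,a_i))\to0.$$

Eventually $z_i\in O_k$ and $p(z_i-a_i)+d(z_i,S)<2t_k$. Hence $0<\|z_i-a_i\|<2t_k/m$ and $\|a_i-\bar z\|<r$.

By (6), either $\langle\xi_i,-v\rangle=1$, or $\|\xi_i\|=1$ and $\|z_i-a_i\|=p(z_i-a_i)$. In the second case $d(a_i,S)<2t_k$, so (12) gives $\sigma_{H_0}(\xi_i)\ge1-o(1)$. With $H=H_0\cup\{-v\}$ we obtain $\sigma_H(z^*)\ge1\ge\|z^*\|$, which is $(S_3)$.

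We have also shown that $z^*$ is a weak-star limit of normals to $A_k$ at points within $3t_k/m$ of $z$. This proves the inclusion for $\Lambda$. ♢

**Corollary 3.1.** *Assume (A) and one of the following:*

*(a) $\prec$ is regular at $\bar z$;*

*(b) $(D_1)$ holds, and $\mathcal L(\bar z+s_kv_0)+\eta s_kB_Z\subset\mathcal L(\bar z)$ for some $v_0\in Z$, $\eta>0$ and $s_k\downarrow0$.*

*Then there is a nonzero multiplier in $\tilde N$.*

**Proof.** In case (a), use $(D_1)$ to choose $\theta_k\prec\bar z$ with $\theta_k\to\bar z$. For a small $r$, take

$$A_k=\operatorname{cl}\mathcal L(\theta_k)\cap B(\bar z,r),\qquad v=0,\qquad t_k=2\|\theta_k-\bar z\|.$$

For large $k$, $(D_1)$ and $(D_2)$ give $\theta_k\in A_k\subset\mathcal L(\bar z)$. Condition (12) follows from $(D_3)$ and (4).

In case (b), take $A_k=\operatorname{cl}\mathcal L(\bar z+s_kv_0)$, $t_k=\eta s_k/2$ and $v=2v_0/\eta$. For large $k$ we have $\bar z+t_kv\in A_k$. Moreover $d(\cdot,S)\ge2t_k$ on $A_k$, so $A_k\subset\mathcal L(\bar z)$ and (12) is vacuous.

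In both cases, apply Proposition 3.1 and Theorem 3.1. ♢

Case (a) is [4, Theorem 3.2], with (8) in place of (1). Case (b) gives the same conclusion without $(D_2)$ or $(D_3)$. We turn to utility functions.

**Theorem 3.2.** *Assume (A). Let $u:Z\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $\bar z$. Suppose that $u(z)<u(\bar z)$ implies $z\prec\bar z$ for $z$ near $\bar z$, and let $v$ satisfy $d^-u(\bar z;v)<0$.*

*(a) If $\operatorname{epi}u$ is CEL at $(\bar z,u(\bar z))$, there is a nonzero multiplier in $\partial u(\bar z)\cup\partial^\infty u(\bar z)$.*

*(b) If $u$ is Lipschitz near $\bar z$, there is a multiplier $z^*\in\partial u(\bar z)$ with $\langle z^*,v\rangle\le d^-u(\bar z;v)$.*

**Proof.** We may assume that $u(\bar z)=0$. There are a finite set $H_0$ and $\beta_0\ge0$ such that

$$\|\xi\|\le\sigma_{H_0}(\xi)+\beta_0|\alpha|\tag{13}$$

for all normals $(\xi,-\alpha)$ to $\operatorname{epi}u$ at points near $(\bar z,0)$. In case (a) this follows from (4). In case (b) it follows from (3), with $H_0=\{0\}$.

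By lower semicontinuity, we can choose $r>0$ so that (13) holds at all $(a,s)\in\operatorname{epi}u$ with $\|a-\bar z\|\le3r$ and $s\le0$. We may also assume that $u\ge0$ on $S\cap B(\bar z,r)$.

Put $\beta=\beta_0+1$. Fix a real number $\lambda$ with $0<\lambda\le-d^-u(\bar z;v)$, taking equality in case (b). There are $t_k\downarrow0$, $v_k\to v$ and $\delta_k>0$ such that

$$u(\bar z+t_kv_k)\le-\delta_k,\qquad\delta_k/t_k\to\lambda.$$

Discarding finitely many $k$, choose $\lambda_k\to\lambda$ with

$$\lambda/2\le\lambda_k<\delta_k/t_k-\beta\|v_k-v\|.$$

Let $p_k$ be the function (5) for $v,\beta,\lambda_k$. Then $p_k\ge m\|\cdot\|$ with $m>0$ independent of $k$, and we may assume that $\delta_k/m\le r$. Define

$$V_k(z)=\inf_{(a,s)\in\operatorname{epi}u}\big[\max\{s+\delta_k,0\}+p_k(z-a)\big].$$

Taking $(a,s)=(\bar z+t_kv_k,-\delta_k)$ shows that

$$V_k(\bar z)\le t_k(\lambda_k+\beta\|v_k-v\|)<\delta_k.$$

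Choose $\eta_k\in(V_k(\bar z),\delta_k)$, and consider the open sets

$$O_k=\{z:\ \|z-\bar z\|<2r,\ V_k(z)<\eta_k,\ u(z)>\eta_k-\delta_k\}.$$

Conditions $(S_1)$ and $(S_2)$ hold.

Let $z\in O_k$ and $z^*\in\partial V_k(z)$. Lemma 2.2 gives $z_i\to z$, $(a_i,s_i)\in\operatorname{epi}u$, $\xi_i\in\partial p_k(z_i-a_i)$ and $\alpha_i\in[0,1]$ such that

$$\xi_i\xrightarrow{w^*}z^*,\qquad d\big((\xi_i,-\alpha_i),(\beta+1)\partial d((a_i,s_i),\operatorname{epi}u)\big)\to0.\tag{14}$$

Moreover, eventually $z_i\in O_k$ and $\max\{s_i+\delta_k,0\}+p_k(z_i-a_i)<\eta_k$. Hence

$$u(a_i)\le s_i<\eta_k-\delta_k<\min\{0,u(z_i)\},\qquad\|z_i-a_i\|\le\delta_k/m.\tag{15}$$

In particular $a_i\ne z_i$, and (13) holds at $(a_i,s_i)$.

By (6), either $\langle\xi_i,v\rangle=-\lambda_k$ or $\|\xi_i\|=\beta$. In the second case, (13) and (14) give $\sigma_{H_0}(\xi_i)\ge1-o(1)$. Thus $\sigma_H(z^*)\ge1$ for $H=H_0\cup\{-2v/\lambda\}$. Since $\|z^*\|\le\beta$, condition $(S_3)$ holds with the set $\beta H$. In case (b) the second alternative is eventually impossible, because $H_0=\{0\}$. In that case

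$$\langle z^*,v\rangle=-\lambda_k.\tag{16}$$

Theorem 3.1 now gives a multiplier in $\Lambda$. The subgradients of $V_k$ on $O_k$ are bounded and bounded away from zero, uniformly in $k$. So a positive multiple $\zeta\ne0$ of this multiplier is a weak-star limit of such subgradients, with $k\to\infty$ and $z\to\bar z$. By (15) and lower semicontinuity, the associated points $(a_i,s_i)$ tend to $(\bar z,0)$. From (14) and the closedness of the graph of $\partial d(\cdot,\operatorname{epi}u)$, we obtain

$$(\zeta,-\alpha)\in N(\operatorname{epi}u,(\bar z,0))\quad\text{for some }\alpha\in[0,1].$$

This proves (a). In case (b), (16) gives $\langle\zeta,v\rangle=-\lambda$. By (3), $\alpha>0$ and $\zeta/\alpha\in\partial u(\bar z)$. Finally, $\langle\zeta/\alpha,v\rangle\le-\lambda=d^-u(\bar z;v)$. ♢

If $d^-u(\bar z;\cdot)\ge0$, then zero is an approximate subgradient of $u$ at $\bar z$. Part (a) therefore contains [4, Corollary 3.2], where zero is excluded as a subgradient.

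No weaker condition on $d^-u(\bar z;\cdot)$ alone would suffice. Indeed, if $d^-u(\bar z;\cdot)\ge0$, then $\max\{u,u(\bar z)\}$ has the same lower Dini derivative at $\bar z$. For this utility, $\bar z$ solves the unconstrained problem with $f$ the identity, and the only multiplier is zero.

**Corollary 3.2.** *Assume (A), with an arbitrary preference, and let $v\in Z$ satisfy*

$$\delta(v):=\limsup_{t\downarrow0}t^{-1}d(\bar z+tv,S)>0.$$

*Then there is a multiplier $z^*\in\partial(-d(\cdot,S))(\bar z)$ with $\|z^*\|\le1$ and $\langle z^*,v\rangle\le-\delta(v)$.*

**Proof.** Apply Theorem 3.2(b) to $u=-d(\cdot,S)$. ♢

**Example 3.2** (A utility without normal compactness). On the Hilbert space $\mathbb R\times\ell_2$, let $u(s,y)=|s|-\|y\|$ and $\bar z=0$. This is the infinite dimensional form of [4, Example 3.1]. Let $(e_n)$ be the unit vector basis. For $\tau>0$, the vector $(0,-e_n)$ is both a subgradient of $u$ and a normal to $\operatorname{cl}\mathcal L(0,\tau e_n)$ at $(0,\tau e_n)$. These vectors tend weakly to zero, so $(D_3)$ fails and $0\in\partial u(0)$.

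On the other hand, $d^-u(0;(0,e))=-1$ for every unit vector $e$, and $\partial u(0)\subset[-1,1]\times B_{\ell_2}$. Under (A), Theorem 3.2(b) gives a multiplier of the form $(\sigma,-e)$, with $|\sigma|\le1$, for every unit vector $e$.

**Example 3.3** (A nontransitive preference). Let $v$ be a unit vector of $Z=\ell_2$ and let $\bar z=0$. Define $z'\prec z$ to mean that $z'-z$ lies in one of the balls

$$G_k=\{y:\|y-4^{-k}v\|<4^{-k-1}\},\qquad k\ge1.$$

Under (A), Corollary 3.2 gives a multiplier with $\|z^*\|\le1$ and $\langle z^*,v\rangle\le-1/4$.

Here normal compactness fails for every family of closed subsets of $\mathcal L(0)$ that approaches $0$. Indeed, if a closed set $A\subset\mathcal L(0)$ meets $G_k$, then $A\cap G_k$ is closed and bounded. Ekeland's principle, applied to linear functionals on this set, shows that the normals to $A$ at points of $G_k$ are norm dense in $Z^*$.

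**Example 3.4** ($(D_1)$ and $(D_2)$ alone do not suffice). Let $C=\{z\in\ell_2:|z_n|\le1/n\text{ for all }n\}$, let $f$ be the identity, and let $u=-d(\cdot,C)$. The preference determined by $u$ satisfies $(D_1)$ and $(D_2)$, and $0$ is a solution on $C$. But $N(C,0)=\{0\}$, so there is no nonzero multiplier.

## 4 Necessity of the steepness condition

For open level sets in finite dimensions, neither the hypothesis of Theorem 3.1 nor the closed cones that it produces can be improved. In this section finite dimensional spaces are Euclidean.

**Theorem 4.1.** *Let $Z=\mathbb R^n$, let $\mathcal L(\bar z)$ be open, and let $Q\subset\mathbb R^n$ be a nonempty closed cone. The following are equivalent.*

*(i) There is a steep sequence for $\prec$ at $\bar z$ with $\Lambda\subset Q$.*

*(ii) Every problem $(P)$ that satisfies (A) with $f(\bar x)=\bar z$ has a multiplier in $Q\setminus\{0\}$.*

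*(iii) For every closed set $C\subset S\times\mathbb R$ and every $(\bar z,\bar t)\in C$, there is $z^*\in Q\setminus\{0\}$ with $(-z^*,0)\in N(C,(\bar z,\bar t))$.*

We use two classical facts. First, in finite dimensions approximate subgradients are the limits of Fréchet subgradients at nearby points, and normals are the limits of proximal normals at nearby points [13, 22].

Second, let $c:\mathbb R^n\to[1,\infty)$ be bounded and Lipschitz, and let $G:\mathbb R^n\to\mathbb R$ be Lipschitz with $G(0)=0$. Consider the equation

$$c(z)U(z)+G(\nabla U(z))=1.\tag{17}$$

A continuous $U$ is a *subsolution* if $c(z)U(z)+G(\xi)\le1$ for every Fréchet supergradient $\xi$ of $U$ at every $z$. It is a *supersolution* if the reverse inequality holds for Fréchet subgradients, and a *solution* if it is both. Equation (17) has a bounded continuous solution, and every bounded continuous subsolution lies below every bounded continuous supersolution [3, 6, 14].

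**Proof of Theorem 4.1.** Theorem 3.1 gives (i)⇒(ii). For (ii)⇒(iii), take $f(z,t)=z$, $g=0$ and $D=Y$.

Assume (iii), and fix an integer $k\ge1$. Put

$$G(\xi)=k^{-1}\|\xi\|-d(\xi,Q),\qquad c_j(z)=1+j\min\{1,d(z,S)\}.$$

The function $G$ is Lipschitz and positively homogeneous, and $G\ge-\|\cdot\|$. Let $U_j$ be the bounded continuous solution of (17) with $c=c_j$.

Comparison with constants gives $0\le U_j\le1$. Both $U_{j+1}$ and $U_j(\cdot+h)-j\|h\|$ are subsolutions of the $j$-th equation. Hence $U_{j+1}\le U_j$, and $U_j$ is $j$-Lipschitz. Put $U=\inf_jU_j$.

*Step 1: $U=0$ on $\mathcal L(\bar z)$.* Let $z_0\in\mathcal L(\bar z)$. Since this set is open, $\delta=\min\{1,d(z_0,S)\}>0$. The function $U_j-4\delta^{-2}\|\cdot-z_0\|^2$ attains its maximum at a point $z_j\in B(z_0,\delta/2)$. At $z_j$, the function $U_j$ has a supergradient of norm at most $4/\delta$. Therefore

$$\tfrac{j\delta}{2}\,U_j(z_0)\le c_j(z_j)U_j(z_j)\le1+4/\delta.$$

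Letting $j\to\infty$ gives $U(z_0)=0$.

*Step 2: $U(\bar z)=0$.* Suppose that $\bar t=U(\bar z)>0$. The closed sets

$$C_j=\{(z,t):\bar t/2\le t\le U_j(z)\}$$

decrease to a closed set $C$ containing $(\bar z,\bar t)$. By Step 1, $C\subset S\times\mathbb R$.

Let $(-\xi,\alpha)$ be a nonzero proximal normal to $C_j$ at a point $(z,t)$ with $t>\bar t/2$. Since $U_j$ is Lipschitz, $\alpha>0$ and $\xi/\alpha$ is a supergradient of $U_j$ at $z$. The subsolution inequality and homogeneity give

$$G(\xi)\le\alpha.\tag{18}$$

This inequality also holds for the zero normal.

Now let $\nu$ be a proximal normal to $C$ at $x=(z,t)$, with $t>\bar t/2$. For small $s>0$, $x$ is the only point of $C$ nearest to $x+s\nu$. Choose $x_j\in C_j$ nearest to $x+s\nu$. The sequence $(x_j)$ is bounded and its cluster points are nearest points in $C$, so $x_j\to x$. The proximal normals $(x+s\nu-x_j)/s$ to $C_j$ therefore tend to $\nu$, and $\nu$ satisfies (18).

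Taking limits once more, we find that (18) holds for every $(-\xi,\alpha)\in N(C,(\bar z,\bar t))$. The vector $z^*$ given by (iii) then satisfies $\|z^*\|/k=G(z^*)\le0$, a contradiction.

*Step 3: the steep sequence.* By Step 2, we can choose $j$ with $U_j(\bar z)<1/(2k)$. Put

$$V_k=U_j,\qquad O_k=\{z:c_j(z)U_j(z)<1/2\}.$$

Then $(S_1)$ holds, and $(S_2)$ holds because $c_j=1$ on $S$.

On the open set $O_k$, the supersolution inequality gives $G(\xi)\ge1/2$ for all Fréchet subgradients $\xi$ of $V_k$, and hence for all approximate subgradients. Consequently

$$\|\xi\|\ge1/2,\qquad d(\xi,Q)\le\|\xi\|/k.$$

The first inequality gives $(S_3)$ with $H=\{\pm2\sqrt n\,e_1,\dots,\pm2\sqrt n\,e_n\}$. The second gives $\Lambda\subset Q$. ♢

## 5 Fritz John Lagrange multipliers

As in [4], calmness can be exchanged for a condition on $D$, at the price of allowing $z^*=0$.

**Theorem 5.1.** *Let $\bar x$ be a local solution of $(P)$, with $f$ and $g$ s.c.L. at $\bar x$ and $D$ CEL at $g(\bar x)$. Let $\Lambda$ be the limit set of a steep sequence for $\prec$ at $f(\bar x)$. Then (8) holds for some $\mu>0$, $z^*\in\Lambda\cup\{0\}$ and $y^*\in N(D,g(\bar x))$ with $(z^*,y^*)\ne0$.*

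**Proof.** If some nonzero $y^*\in\partial d(g(\bar x),D)$ satisfies $0\in\partial(y^*\circ g+d(\cdot,C))(\bar x)$, take $z^*=0$ and $\mu=1$. If there is no such $y^*$, then (7) holds by the metric regularity theorem of Jourani and Thibault [16], stated in [4, Theorem 3.1]. Our Theorem 3.1 then applies. ♢

## 6 The differentiable case

A mapping that is strictly differentiable at $\bar x$ is s.c.L. there. For such data and $C=X$, relation (8) becomes an equation, and Theorem 3.2(b) takes the following form.

**Corollary 6.1.** *Assume (A), with $C=X$ and with $f$ and $g$ strictly differentiable at $\bar x$. Let the preference be determined by a utility $u$ that is Lipschitz near $\bar z=f(\bar x)$. For every $v$ with $d^-u(\bar z;v)<0$, there are $z^*\in\partial u(\bar z)$ and $y^*\in N(D,g(\bar x))$ such that*

$$z^*\circ f'(\bar x)+y^*\circ g'(\bar x)=0,\qquad\langle z^*,v\rangle\le d^-u(\bar z;v).$$
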